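# Counting a run of positive spikes of similar heights

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Speed proved that a spike-convolution model with $p$ positive spikes lies at a positive distance from all models with fewer spikes. We ask how much this distance increases when the heights are known to be similar. The true signal is a run of $p$ equal spikes with common spacing $\Delta$. Its rivals have fewer spikes, arbitrary locations and baseline, and heights within a factor $1+\eta$ of one another. For a smooth point spread function whose first $p$ Fourier coefficients do not vanish, the distance has exact order $\Delta^r$ as $\Delta\to0$, where $r=r(p,\eta)$ is an integer. We find three regimes for this exponent as $p\to\infty$. If $\eta\le a/p$ with $a<1$, then $r\sim\sqrt{2p\log p}$. If $1/p\le\eta\le p^{-1/2-\epsilon}$, then $p^2-r^2/4\sim\eta^{-2}$. Finally, $r$ takes its unconstrained value $2p-2$ exactly when $\eta$ reaches a threshold asymptotic to $4\pi^{-3/2}p^{-1/2}$. With $n$ observations and normal errors, the resolution limit for rejecting the rivals is of order $n^{-1/(2r)}$.

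## 1 Introduction and background

In a DNA sequencing trace, consecutive copies of one base produce overlapping peaks, and their number is hard to determine. This difficulty motivated the spike-convolution model of Li and Speed [16]. Their Theorem 2.1 says that a model of order $p$ is at a positive distance from the models of smaller order. That distance limits what any model selection procedure can achieve.

Li and Speed also observe that peaks in sequencing data tend to have similar heights, but their method uses only positivity. One might hope for a substantial gain from the extra information. The common height is unknown, so the area under a run does not give its length. Nevertheless, $p-1$ similar spikes could be much worse at imitating the run than $p-1$ arbitrary ones. We determine how much worse they are.

The problem without height constraints has been studied extensively. Power laws for the resolution of close spikes were obtained by Donoho [8] on a grid and by Batenkov, Goldman and Yomdin [3] off the grid. For detecting the number of spikes, Liu and Zhang [18] found the exponent $2p-2$, and Liu, He and Ammari [17] showed that positivity does not improve it. Related results for mixtures appear in [9, 12, 23].

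Less is known about constrained heights. For two positive sources, He, Liu and Wang [11] find that the amplitude ratio affects only constants. For a known number $p$ of equal weights, Hundrieser et al. [13] obtain the location rate $n^{-1/(2p)}$, in place of the rate $n^{-1/(4p-2)}$ for free weights. They defer a detailed analysis of an unknown number of atoms.

We study the counting problem at an exactly regular run, when the rival heights may differ by a factor $1+\eta$. As $p\to\infty$, the exponent $r$ that replaces $2p-2$ behaves as follows.

| Tolerance | Exponent |
|---|---|
| $0\le\eta\le a/p$, with $a<1$ fixed | $r\sim\sqrt{2p\log p}$ |
| $1/p\le\eta\le p^{-1/2-\epsilon}$, with $\epsilon>0$ fixed | $p^2-r^2/4\sim\eta^{-2}$ |
| $\eta\ge\eta_p$, where $\eta_p\sim4\pi^{-3/2}p^{-1/2}$ | $r=2p-2$ |

Thus equal heights make the exponent sublinear. A tolerance $a/p$ with $a>1$ makes it linear again. For long runs, no fixed positive tolerance improves it at all.

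These are also statements about quadrature. Bernstein [4] showed that equal-weight rules with $p$ nodes for Lebesgue measure on an interval have maximal degree of order $\sqrt p$. Peled [19] gave bounds for general measures, and Gilboa and Peled [10] found the order of magnitude for doubling weights. Our measure is discrete, and the rule may have just one node fewer than the measure itself. We know of no earlier determination of the degree in this situation. We draw on the saturation phenomenon for discrete orthogonal polynomials [2, 20] and on growth estimates for polynomials bounded at equally spaced points [6, 21].

Section 2 defines the exponent and gives its statistical meaning. Sections 3 and 4 treat small and larger tolerances. Section 5 contains examples and a discussion of the restrictions. All proofs are in the appendix.

## 2 The model for a run

Fix $p\ge2$. The known point spread function $w$ satisfies the following conditions.

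1. It vanishes outside $(-\kappa_1,\kappa_2)$, where $0<\kappa_1,\kappa_2<\pi$.
2. It belongs to $C^{2p-2}(\mathbb R)$.
3. $v_k=(2\pi)^{-1}\int w(t)e^{ikt}\,dt\ne0$ for $1\le k\le p$.

The second condition is stronger than the $C^2$ condition in [16]. All spike locations lie in $(-\pi+\kappa_1,\pi-\kappa_2)$. The true signal is
$$y_\Delta(t)=A_0+A\sum_{j=0}^{p-1}w(t-\tau-j\Delta),\qquad A>0,$$
where $A_0,A,\tau$ are fixed. For $\eta\ge0$, let $\mathcal R_\eta$ consist of the signals
$$\bar y(t)=\bar A_0+\sum_{i=1}^{l}\bar A_i\,w(t-\bar\tau_i),\qquad 1\le l<p,$$
with arbitrary baseline $\bar A_0$ and positive heights satisfying $\max_{i\ge1}\bar A_i\le(1+\eta)\min_{i\ge1}\bar A_i$. Locations may coincide. By continuity, forbidding this would not change our results.

Write $\langle f,g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}fg$, and let $\|\cdot\|$ be the associated norm on real functions. The corresponding average over the $n$ equally spaced design points of $[-\pi,\pi)$ is $\langle f,g\rangle_n$.

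After rescaling, the run becomes the measure $\nu=\sum_{j=0}^{p-1}\delta_j$. A *rival with tolerance $\eta$* is a measure
$$\mu=\sum_{i=1}^l b_i\delta_{x_i},\qquad 1\le l<p,\quad x_1\le\dots\le x_l,\quad 0<\max b_i\le(1+\eta)\min b_i .$$
Its *order of contact* is the least $k\ge0$ such that $\int x^k\,d\mu\ne\int x^k\,d\nu$. Let $r(p,\eta)$ be the largest order of contact of such a rival. It is nondecreasing in $\eta$.

A single spike at the center gives $r\ge2$. Integrating $\prod_i(x-x_i)^2$ shows that a rival has order of contact at most $2l$. Hence $r\le2p-2$.

**Theorem 2.1** *Fix $p$ and $\eta$, and put $r=r(p,\eta)$. Under conditions 1–3 there are constants $c,C>0$ such that, for all small $\Delta>0$,*
$$c\Delta^r\le\inf_{\bar y\in\mathcal R_\eta}\|y_\Delta-\bar y\|\le C\Delta^r .$$

Suppose next that the signal is observed at the design points with independent $N(0,\sigma^2)$ errors, where $\sigma>0$ is known.

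**Theorem 2.2** *In the same setting, consider tests of level $\alpha\in(0,1)$ of the hypothesis that the signal belongs to $\mathcal R_\eta$. Let $\Delta=\Delta_n\to0$.*

1. *If $n\Delta^{2r}\to0$, every such test has power at most $\alpha+o(1)$ at $y_\Delta$.*
2. *There is such a test, not depending on $A_0,A,\tau,\Delta$, whose power at $y_\Delta$ tends to one whenever $n\Delta^{2r}\to\infty$.*

The first part applies in particular to the procedure of [16], and to any modification of it that exploits the tolerance.

## 3 Equal and almost equal heights

**Theorem 3.1** *Fix $0\le a<1$. As $p\to\infty$, uniformly for $0\le\eta\le a/p$,*
$$r(p,\eta)=(1+o(1))\sqrt{2p\log p}.$$

Rivals that approach this order of contact can be constructed as follows. Put $P(x)=\prod_{j=0}^{p-1}(x-j)$.

**Algorithm 3.1** *An equal-height rival matching the moments through degree $N$.*

1. On $(0,p-1)$ form the density
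$$\varrho(t)=\frac p\pi\,\sin\frac{\pi\lceil t\rceil}{p}\;|P(t)|^{-1/p}.$$
2. On $[i-1,i]$, for $2\le i\le p-2$, let $\mathcal If$ be the cubic interpolating $f$ at $i-2,\dots,i+1$. Put $\mathcal If=0$ on the two end cells. Define weights $U_j^0$ by $\int\varrho\,\mathcal If=\sum_jU_j^0f(j)$.
3. Add to $U^0$ the correction of least Euclidean norm for which the resulting weights satisfy $\sum_jU_jf(j)=\int\varrho f$ whenever $\deg f\le N$.
4. Place mass $p/(p-1)$ at each zero of $Q(x)=p^{-1}P(x)\sum_jU_j/(x-j)$.

We show that $Q$ has $p-1$ distinct real zeros when $N=\lfloor\gamma\sqrt{2p\log p}\rfloor$, $\gamma<1$ is fixed, and $p$ is large. The proof does not require all the $U_j$ to be positive.

The ingredients are classical. Exponentiating the power sums is Chebyshev's device [5], the density $\varrho/p$ is the Markov–Krein transform of $\nu/p$ (see [15]), and step 3 is a form of least squares quadrature [22].

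## 4 Larger tolerances

**Theorem 4.1** *Fix $0<\epsilon<1/2$. As $p\to\infty$, uniformly for $1/p\le\eta\le p^{-1/2-\epsilon}$,*
$$p^2-\tfrac14r(p,\eta)^2=(1+o(1))\,\eta^{-2}.$$
*In particular, $r(p,a/p)/p\to2\sqrt{1-a^{-2}}$ for every fixed $a\ge1$.*

The formula has a simple explanation. Matching $r$ moments forces a rival to reproduce the outer spikes almost exactly. Only about $m=\sqrt{p^2-r^2/4}$ central spikes remain free; these form the unsaturated region of [20]. Their mass must be carried by at most $m-1$ rival spikes, which requires a tolerance of about $1/m$. The construction shows that this is, to first order, the only obstruction.

**Theorem 4.2** *For each $p\ge2$ there is a number $\eta_p$ such that $r(p,\eta)=2p-2$ if and only if $\eta\ge\eta_p$. Moreover,*
$$\sqrt p\,\eta_p\to4\pi^{-3/2}.$$

The rivals in both theorems come from one exact formula. Write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. For $0\le d<p$, let $\mathcal W_d$ be the space of real functions
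$$g(x)=\sum_{j=0}^{p-1}g_j\operatorname{sinc}(x-j)\quad\text{with}\quad\sum_j(-1)^jg_j\,j^k=0\quad(0\le k<d).$$
Define
$$\mathcal Cu(x)=\text{p.v.}\!\int\frac{u(t)}{x-t}\,dt+i\pi u(x).$$

**Proposition 4.1** *Let $u=gh$ with $g,h\in\mathcal W_d$, and suppose $u(j)\neq0$ for $0\le j<p$. Suppose that $\mathcal Cu=\rho e^{i\pi\theta}$ on $[-\frac12,p-\frac12]$, where $\rho>0$ and $\theta$ are $C^1$ functions with*
$$\theta'>-1,\qquad|\theta(-\tfrac12)-1|<\tfrac12,\qquad|\theta(p-\tfrac12)|<\tfrac12 .$$
*Define $x_i$ and $b_i$ by*
$$x_i+\theta(x_i)=i,\qquad b_i=\frac1{1+\theta'(x_i)},\qquad 1\le i\le p-1 .$$
*Then $\sum_ib_i\delta_{x_i}$ has the same moments as $\nu$ through degree $2d-1$.*

Formulas in which a phase gives the nodes and its derivative gives the weights are familiar from de Branges's theory [7]. Here $\theta$ falls from about 1 to about 0, which removes one spike. To keep the heights similar, we spread this fall evenly over the unsaturated region.

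## 5 Examples and discussion

### 5.1 Short runs

Measure locations from the center of the run. For $p=3$, two spikes of height $3/2$ at $\pm\sqrt{2/3}$ have order of contact 4. Thus $\eta_3=0$, and equal heights do not improve the exponent.

For $p=4$, the Gaussian rule has heights $50/41$, $64/41$, $50/41$ at $-\sqrt{41/20}$, $0$, $\sqrt{41/20}$. Hence $\eta_4=7/25$. Three equal spikes matching the moments through degree 3 must lie at $0,\pm\sqrt{15/8}$. Their fourth moment is $75/8$ rather than $41/4$, so $r(4,0)=4$.

The resolution limit for a run of four is therefore of order $n^{-1/8}$ for equal heights and $n^{-1/12}$ at a tolerance of 28%. For comparison, the heights in the simulated example of [16] differ by up to 25%.

### 5.2 Restrictions

First, the true run is exactly regular, and we consider only undercounting, as in Theorem 2.1 of [16]. The impossibility statements carry over to any class of signals containing regular runs. The positive statements concern power at those runs.

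Second, $\Delta$ tends to zero with $p$ fixed, and the constants in Theorem 2.1 depend on $p$. We do not treat runs of increasing length at fixed spacing.

Third, we have not determined the fine structure of the two transitions. Our results and monotonicity give $r=o(p)$ when $p\eta\to1$, and $2p-r\le p^{o(1)}$ when $\eta=p^{-1/2+o(1)}$.

## 6 Appendix

Constants $c,C>0$ may change from line to line. Outside the proofs of Theorems 2.1 and 2.2, they do not depend on $p$. A quantity is *negligible* if it is $O(p^{-B})$ for every fixed $B$.

We begin with the facts needed about polynomials. Let $\varphi_0,\dots,\varphi_{p-1}$ be the orthonormal polynomials of $\nu$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. These are Hahn polynomials with both parameters zero [14, Chapter 6]. Their zeros lie in $(0,p-1)$. They satisfy $\varphi_k(p-1-x)=\pm\varphi_k(x)$, and $\sum_k\varphi_k(j)^2=1$ for $0\le j<p$.

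Put $q_j=j(p-j)$, and define the symmetric operator
$$\mathcal Lf(j)=q_{j+1}\{f(j)-f(j+1)\}+q_j\{f(j)-f(j-1)\}.$$
The Hahn difference equation is $\mathcal L\varphi_k=k(k+1)\varphi_k$. For $\psi_k(j)=(-1)^j\varphi_k(j)$ it becomes
$$\mathcal L\psi_k=\{V-k(k+1)\}\psi_k,\qquad V(j)=2(q_j+q_{j+1})=p^2-1-(2j+1-p)^2. \tag{1}$$
Choose signs so that $\psi_k(0)>0$. Summing (1) gives
$$q_{j+1}\{\psi_k(j+1)-\psi_k(j)\}=\sum_{i=0}^j\{k(k+1)-V(i)\}\psi_k(i). \tag{2}$$

Let $\omega_k=\prod_{i=1}^k(p+i)/(p-i)$. The explicit formula and a standard transformation of terminating series give
$$\varphi_k(x)=\Big(\frac{2k+1}{p\,\omega_k}\Big)^{1/2}{}_3F_2(-k,k+1,-x;1,1-p;1)=\Big(\frac{(2k+1)\omega_k}{p}\Big)^{1/2}t_k(x), \tag{3}$$
where $t_k(x)={}_3F_2(-k,k+1,x+1;1,p+1;1)$.

For $-1<x<p$, termwise integration shows that $t_k(x)$ is the expectation of the $k$th Legendre polynomial at $1-2Z$, where $Z\sim\mathrm{Beta}(x+1,p-x)$. Thus $|t_k|\le1=t_k(-1)$ on $[-1,p]$. By the Cauchy–Schwarz inequality, for $\deg f\le N<p$,
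$$\max_{[-1,p]}|f|\le M_N\|f\|_\nu,\qquad M_N^2=\sum_{k\le N}\varphi_k(-1)^2=\frac{p+N+1}{p}\,\omega_N-1 . \tag{4}$$
The last sum telescopes. For fixed $\gamma>0$ it follows that
$$M_N=p^{\gamma^2+o(1)}\quad\text{when}\quad N=\lfloor\gamma\sqrt{2p\log p}\rfloor . \tag{5}$$

We use two further published results. For a positive measure $\mu$, write
$$D(x)=\mu(-\infty,x]-\nu(-\infty,x].$$
The Chebyshev–Markov–Stieltjes inequalities [1, Section 2.5] imply that, if $\mu$ and $\nu$ have the same moments through degree $2d$, where $d<p$, then
$$|D(x)|\le\Big(\sum_{k\le d}\varphi_k(x)^2\Big)^{-1}=\min\{\|G\|_\nu^2:\deg G\le d,\ G(x)=1\}. \tag{6}$$
Rakhmanov's theorem [21], after rescaling, says that if $\deg f\le N<p$ and $|f(j)|\le1$ for $0\le j<p$, then
$$|f(x)|\le C\log\frac{\pi}{\arctan\big(N^{-1}\sqrt{(2x+1)(2p-2x-1)-N^2}\,\big)} \tag{7}$$
wherever the radicand is positive. Here $C$ is absolute.

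The following separation property is standard.

**Lemma 6.1** *Let $G\ne0$ have degree at most $d<p$ and be $\nu$-orthogonal to all polynomials of degree at most $d-2$. Then its zeros are real and simple, and an integer lies strictly between any two of them.*

**Proof:** If $G$ had at most $d-2$ sign changes, multiplying it by the corresponding linear factors would give a polynomial of one sign with zero $\nu$-integral. Then $G$ would vanish at $p$ points, which is impossible. So $G$ has at least $d-1$ sign changes, and its zeros are real and simple. If two zeros $z<z'$ had no integer strictly between them, the same argument would apply to $G(x)^2/\{(x-z)(x-z')\}$, which would be nonnegative on the integers. ∎

**Proof of Theorem 2.1:** Take a rival with order of contact $r$, and put
$$\bar y(t)=A_0+A\sum_ib_i\,w(t-\tau-\Delta x_i).$$
Taylor's theorem gives $\sup_t|y_\Delta-\bar y|\le C\Delta^r$. This proves the upper bound.

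For any $\bar y\in\mathcal R_\eta$, put
$$e(\bar y)=\max_{1\le k\le p}|\langle y_\Delta-\bar y,e^{ikt}\rangle|\le\|y_\Delta-\bar y\|.$$
Let $\nu_\Delta$ and $\bar\mu$ be the spike measures of the two signals, without their baselines. By condition 3, their trigonometric moments of orders $\pm1,\dots,\pm p$ differ by $O(e(\bar y))$.

As in [16], consider their Toeplitz moment matrices of size $p+1$. Both are positive semidefinite and singular. Their difference is the difference of the total masses times the identity, plus a matrix of norm $O(e(\bar y))$. By Weyl's inequality the masses also differ by $O(e(\bar y))$. Consequently
$$\int T\,d(\bar\mu-\nu_\Delta)=O(e(\bar y)) \tag{8}$$
for each fixed trigonometric polynomial $T$ of degree at most $p$.

Suppose that $e(\bar y)=o(\Delta^r)$ along a sequence with $\Delta\to0$. The mass of $\bar\mu$ tends to $pA$, so the tolerance keeps its heights bounded above and away from zero. Taking $T=1-\cos(t-\tau)$ in (8), and using $r\ge2$, shows that all its locations are within $O(\Delta)$ of $\tau$.

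For $k\le r$ there is a trigonometric polynomial of degree at most $p$ equal to $(t-\tau)^k+O(|t-\tau|^{2p+1})$, since its coefficients solve a Vandermonde system. Hence
$$\int(t-\tau)^k\,d(\bar\mu-\nu_\Delta)=o(\Delta^r),\qquad0\le k\le r .$$
Rescale locations by $(t-\tau)/\Delta$ and heights by $1/A$, and pass to a convergent subsequence. The limit is a rival with order of contact greater than $r$, a contradiction. Thus $e(\bar y)\ge c\Delta^r$ throughout $\mathcal R_\eta$ for small $\Delta$. ∎

**Proof of Theorem 2.2:** For the signal $\bar y$ constructed at the start of the preceding proof, the Kullback–Leibler divergence between the two laws of the data is $O(n\Delta^{2r})$. Pinsker's inequality proves part 1.

Let $z$ denote the data, and reject when
$$\inf_{\bar y\in\mathcal R_\eta}\max_{1\le k\le p}|\langle z-\bar y,e^{ikt}\rangle_n|>\sigma\sqrt{p/(\alpha n)} .$$
Each empirical Fourier coefficient of the noise has mean square $\sigma^2/n$. The level is therefore at most $\alpha$.

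For $n>p$ the baselines do not affect these coefficients. By (8), the mass of $\bar\mu$ is $O(1+e(\bar y))$. Replacing the integrals in $e(\bar y)$ by sums thus causes an error $O((1+e(\bar y))/n)$. At $y_\Delta$ the statistic is consequently at least $c\Delta^r-O_P(n^{-1/2})$. This proves part 2. ∎

**Proof of Theorem 3.1, lower bound on $r$:** Fix $0<\gamma<1$ and run Algorithm 3.1 with $N$ as in (5). Take the branch of $P^{-1/p}$ off $[0,p-1]$ that is asymptotic to $1/z$. Its singularities are integrable, and Cauchy's formula gives
$$P(z)^{-1/p}=\frac1p\int_0^{p-1}\frac{\varrho(t)}{z-t}\,dt. \tag{9}$$
In particular, $\int\varrho=p$.

We first estimate the weights. The reflection formula gives
$$p\,|P(t)|^{-1/p}=|\sin\pi t|^{-1/p}H(t),\qquad H(t)=p\,\{\Gamma(t+1)\Gamma(p-t)/\pi\}^{-1/p}.$$
On $[0,p-1]$, the function $H$ lies between positive constants and satisfies $H'/H=O(p^{-1}\log p)$. Put $j^*=\min(j+1,p-j)$ and
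$$\varrho_j=\pi^{-1}H(j)\sin\{\pi(j+\tfrac12)/p\}\asymp j^*/p .$$
The coefficient of $f(j)$ in $\mathcal If$ is a bounded function supported in $[j-2,j+2]$. Away from the ends its integral is one, because its integer translates sum to one. Also, $\varrho/\varrho_j\to1$ in $L^1[j-2,j+2]$ as $j^*\to\infty$. Therefore
$$|U_j^0|\le Cj^*/p\ \text{ for all }j,\qquad U^0_j=(1+o(1))\varrho_j\ \text{ as }j^*\to\infty. \tag{10}$$

Let $\deg f\le N$ and $\|f\|_\nu=1$. By (4) and Bernstein's inequality for the fourth derivative,
$$|f^{(4)}(t)|\le\frac{CM_NN^4}{(t+1)^2(p-t)^2}.$$
Thus $|f-\mathcal If|\le CM_N(\log p)^2/i^2$ on the $i$th cell from the nearer end. For the end cells this follows directly from (4). The $\varrho$-mass of that cell is $O(i/p)$. By (5),
$$\Big|\int\varrho\,(f-\mathcal If)\Big|\le\frac{CM_N(\log p)^3}{p}\le p^{-c}.$$
The correction in step 3 represents this linear functional, so its Euclidean norm is at most $p^{-c}$.

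Put $K=\lfloor p/(\log p)^2\rfloor$. By (10), $U_j>0$ for $K\le j\le p-1-K$, and $|U_j|\le C/(\log p)^2$ for the other indices. Also $\sum_jU_j=p$, so $Q$ is monic of degree $p-1$.

Consider $\sum_jU_j/(x-j)$ at a half-integer $x\in[-\frac12,K)$. The indices outside $[K,p-1-K]$ contribute $O(1/\log p)$. The remaining terms are negative, and their sum is at most $-1+o(1)$. The whole sum is therefore negative. In the same way, it is positive at half-integers in $(p-1-K,p-\frac12]$.

It follows that $Q$ has sign $(-1)^{p-1-j}$ at the point $j-\frac12$ for $j<K$, at $j$ for $K\le j\le p-1-K$, and at $j+\frac12$ for the remaining $j<p$. Hence $Q$ has $p-1$ distinct real zeros $x_i$.

By (9) and step 3, $Q/P=P^{-1/p}+O(z^{-N-2})$ at infinity. Therefore
$$\log Q-(1-1/p)\log P=O(z^{-N-1}).$$
Comparing coefficients gives $\frac p{p-1}\sum_ix_i^k=\sum_jj^k$ for $0\le k\le N$. Thus $r(p,\eta)\ge r(p,0)>N$. ∎

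**Proof of Theorem 3.1, upper bound on $r$:** Fix $1<\gamma<\gamma'$. Suppose that, for infinitely many $p$, a rival $\mu$ with tolerance $a/p$ has order of contact at least $\gamma'\sqrt{2p\log p}$. Let $N$ be as in (5).

Put $\delta=p/l-1>1/p$. The mean height is $1+\delta$, so
$$\tfrac12(1-a)\delta\le b_i-1\le3\delta . \tag{11}$$
Write $D=D_0+D_1$, where
$$D_0(x)=\#\{i:x_i\le x\}-\nu(-\infty,x],\qquad D_1(x)=\sum_{x_i\le x}(b_i-1).$$
We construct a polynomial that annihilates the integer part $D_0$ near the left end but detects $D_1$ there.

*Step 1: the first atom.* If $k^2/p\to s\in(0,\infty)$, then $\omega_k\to e^s$. Dominated convergence in the series gives $t_k(x)\to{}_1F_1(x+1;1;-s)$ for fixed $x$. If $d^2/p\to\infty$, formula (3) and Fatou's lemma yield
$$\liminf\sum_{k\le d}\varphi_k(x)^2\ge\int_0^\infty e^s\,{}_1F_1(x+1;1;-s)^2\,ds .$$
For noninteger $x>-1$ the integral diverges, because ${}_1F_1(x+1;1;-s)\sim s^{-x-1}/\Gamma(-x)$.

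By (6), $D(x)\to0$ for $x=-\frac18,\frac18,\frac78$. Since all $b_i>1$, for large $p$ the only atom in $(-\infty,\frac78]$ is $x_1$, and $|x_1|\le\frac18$. By reflection, all atoms lie in $(-1,p)$.

We also need a crude bound on the distribution function. Let $S_m$ be the polynomial of degree $m-1$ defined by $S_m(\cos t)=\sin(mt)/(m\sin t)$. Then
$$S_m(1-u)^2\le\min\{1,(m^2u)^{-1}\},\qquad0<u\le1. \tag{12}$$
For $1\le x\le p$, take $m=\lceil c\sqrt{p/x}\,\rceil$ with $c$ small. The nonnegative polynomial $S_m(1-(t+1)/(p+1))^4$ has degree $O(\sqrt p)$ and is bounded below by a positive constant on $[-1,x]$. By (12), its $\nu$-integral is $O(x)$. Its $\mu$-integral is the same. Hence $\mu(-\infty,x]\le Cx$, and on $[-1,p]$,
$$|D_0(x)|+D_1(x)\le C(x+2),\qquad0\le D_1(x)\le C\delta(x+2). \tag{13}$$

*Step 2: an extremal polynomial.* Define
$$K(x)=M_N^{-1}\sum_{k\le N}\varphi_k(-1)\varphi_k(x),\qquad J=\lceil N^2/(4p)\rceil+10\asymp\log p .$$
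Then $\|K\|_\nu=1$ and $K(-1)=M_N=\max_{[-1,p]}|K|$. By (7),
$$|K(x)|\le CJ\qquad(J-3\le x\le p-J). \tag{14}$$

We locate the first zeros of $K$. Write $\psi=\psi_{N+1}$ and $\lambda=(N+1)(N+2)$. Since $V(j)\le4(j+1)p$, equation (2) shows that $\psi$ is positive and nondecreasing through $j=J-11$. For $J-11\le j\le J$ we have
$$\{\lambda-V(j)\}/q_{j+1}\ge-C/J,\qquad q_j\le q_{j+1}.$$
Applying (1) successively at these twelve indices gives $\psi(j+1)\ge(1-o(1))\psi(j)$. So $\psi$ is positive through $J+1$.

By Lemma 6.1, the zeros $z_0<\dots<z_N$ of $\varphi_{N+1}$ therefore satisfy $j<z_j<j+1$ for $j\le J$. By the Christoffel–Darboux formula, $K$ alternates in sign at the $z_j$. Its zeros $\zeta_0<\dots<\zeta_{N-1}$ thus satisfy
$$j<\zeta_j<j+2\quad(j<J),\qquad\zeta_J>J .$$

Put $T(x)=K(x)/\prod_{j<J}(\zeta_j-x)$. This polynomial is positive and decreasing on $(-\infty,J]$. Chebyshev's bound for growth outside $[-1,p]$ gives
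$$\prod_j\Big(1+\frac J{\zeta_j+1}\Big)=\frac{K(-1-J)}{K(-1)}\le e^{2N\sqrt{J/p}}\le e^{4J}.$$
It follows that $\sum_{j\ge J}(\zeta_j+1)^{-1}\le8$, and hence $T(\frac12)\ge cT(-1)$. As $T(-1)\ge M_N/(J+2)!$, we obtain
$$Z:=J!\,T(\tfrac12)\ge J^{-C}M_N. \tag{15}$$

*Step 3: removing the integer part.* Let $m=\lceil\sqrt p\,(\log p)^{1/4}\rceil$ and $B=\lceil\gamma^2\rceil+4$. Define
$$\Lambda(x)=S_m\big(1-(x-\tfrac34)/p\big)^{2B}.$$
This polynomial has degree $o(N)$ and decreases for $x\le\frac34$. By (12) and the identity $S_m(\cosh t)=\sinh(mt)/(m\sinh t)$,
$$\Lambda(\tfrac12)\ge e^{c(\log p)^{1/4}},\qquad0\le\Lambda(x)\le\min\{1,(x-\tfrac34)^{-B}\}\quad(\tfrac34<x\le p). \tag{16}$$

For $0\le j<J$, set
$$I_j=\{x\in(j-1,j):D_0(x)>0\}\cup\{x\in(j,j+1):D_0(x)<0\}.$$
The function $D_0$ is integer-valued, is nondecreasing between integers, and drops by at most one at an integer. So at most one of the two sets defining $I_j$ is nonempty. Thus $I_j$ is empty or is an interval on which $D_0$ has one sign. The $I_j$ are disjoint, and they cover all noninteger points of $(-1,J-1)$ at which $D_0\ne0$.

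Impose $J$ homogeneous linear conditions on a polynomial $W$ of degree at most $J$:
$$\int_{I_j}D_0WT\Lambda=0\ \text{ if }I_j\neq\emptyset,\qquad W(j)=0\ \text{ if }I_j=\emptyset .$$
A nonzero solution exists. It has a zero $\xi_j\in I_j$ in the first case, and the zero $\xi_j=j$ in the second. These zeros are distinct. We may therefore take
$$W(x)=\prod_{j<J}(\xi_j-x),\qquad|\xi_j-j|<1 .$$
Step 1 gives $\xi_0\le\max(x_1,0)\le\frac18$ and $\xi_1>\frac78$. Comparison with factorials now gives
$$|W|\le J^CJ!\ \text{ on }[-1,J+2],\qquad|W|\ge J^{-C}J!\ \text{ on }[\tfrac14,\tfrac12]. \tag{17}$$

The polynomial $f=WT\Lambda$ has degree $(1+o(1))N$. Integration by parts and moment matching give $\int_{-1}^pDf=0$. By the choice of $W$,
$$\Big|\int_{-1}^{7/8}D_1f\Big|\le\int_{7/8}^{J-1}D_1|f|+\int_{J-1}^p(|D_0|+D_1)|f| . \tag{18}$$

*Step 4: comparing the three terms.* If $x_1<0$, then $I_0=[x_1,0)$, and both $D_0$ and $D_1$ are constant there. In that case $\int_{I_0}D_1f=0$. In all cases, the left side of (18) therefore equals
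$$(b_1-1)\Big|\int_{\max(x_1,0)}^{7/8}f\,\Big| .$$
The integrand has one sign. By (11) and (17), this term is at least $\delta ZJ^{-C}\Lambda(\frac12)$.

By (13), (16), (17) and the monotonicity of $T$, the first term on the right of (18) is at most $\delta ZJ^C$.

For the last term, we claim that $|WT|\le J^C$ on $[J-1,p-J]$. When $x\ge J+2$,
$$|W(x)T(x)|\le|K(x)|\prod_{j<J}\frac{x-j+1}{x-j-2}\le CJ^3|K(x)|, \tag{19}$$
and (14) applies. For the remaining $x$, choose $x'\in[J-3,J-2]$ at distance at least $c$ from all the $\zeta_j$. Then $\prod_{j<J}|\zeta_j-x'|\ge J^{-C}J!$, so (14) gives $T(x')\le J^C/J!$. All zeros of $T$ exceed $J$, and so $|T(x)|\le T(x')$ on $[J-1,J+2]$. The claim follows from (17).

On $[p-J,p]$, use (19) with $|K|\le M_N$. By (5), (13), (16) and the choice of $B$, the last term of (18) is at most $J^C$.

Since $\Lambda(\frac12)$ exceeds every fixed power of $J$, inequality (18) implies $\delta Z\le J^C$. But (5) and (15) give $\delta Z\ge p^{\gamma^2-1+o(1)}$. This is a contradiction. ∎

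**Proof of Proposition 4.1:** Put $m(x)=\sum_{j=0}^{p-1}u(j)/(x-j)$. The function $u$ vanishes at all other integers. Its Fourier transform is continuous and supported in $[-2\pi,2\pi]$. For noninteger $x$ and $0<|\xi|<2\pi$, we have the Fourier series
$$\sum_{j\in\mathbb Z}\frac{e^{i\xi j}}{x-j}=\pi e^{i\xi x}(\cot\pi x-i\operatorname{sgn}\xi),$$
whose symmetric partial sums are bounded in $\xi$. Integrating it against the Fourier transform of $u$ gives $m=\pi u\cot\pi x+\operatorname{Re}\mathcal Cu$. Equivalently,
$$m(x)\sin\pi x=\rho(x)\sin\pi\{x+\theta(x)\}. \tag{20}$$

The hypotheses give exactly one $x_i$ for each $i=1,\dots,p-1$. No $x_i$ is an integer, since $\pi u=\rho\sin\pi\theta$ does not vanish at $0,\dots,p-1$. Thus $m$ has $p-1$ distinct zeros. They are simple, there are no others, and $xm(x)$ has a nonzero limit at infinity.

The function
$$R(x)=\frac{\pi^2u(x)}{\sin^2\pi x}=\Big(\sum_j\frac{(-1)^jg_j}{x-j}\Big)\Big(\sum_j\frac{(-1)^jh_j}{x-j}\Big)$$
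is rational and is $O(x^{-2d-2})$ at infinity. At each $j$, the quotient $R/m$ has a simple pole with residue one. At $x_i$, equation (20) and the identity $\pi u=\rho\sin\pi\theta$ give
$$m'(x_i)=\frac{(-1)^i\pi\rho(x_i)\{1+\theta'(x_i)\}}{\sin\pi x_i},\qquad R(x_i)=-\frac{(-1)^i\pi\rho(x_i)}{\sin\pi x_i}.$$
The residue there is $-b_i$. Hence
$$\sum_j\frac1{x-j}-\sum_i\frac{b_i}{x-x_i}=\frac{R(x)}{m(x)}=O(x^{-2d-1}).$$
Expansion at infinity proves the assertion. ∎

The upper bound in Theorem 4.1 uses a quantitative form of saturation.

**Lemma 6.2** *Let the positive measure $\mu$ match the moments of $\nu$ through degree $2d$, where $1\le d<p$. Suppose that $0\le j<p$ and $e_j:=\sum_{k=d}^{p-1}\varphi_k(j)^2\le\frac12$. Then $|D(j\pm\frac12)|\le32p^3e_j$.*

**Proof:** Put $f(x)=(1-e_j)^{-1}\sum_{k<d}\varphi_k(j)\varphi_k(x)$. Then $f(j)=1$ and
$$\sum_{i\ne j}f(i)^2=\frac{e_j}{1-e_j}\le2e_j .$$
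The polynomial $G=(x-j)f$ therefore satisfies $\|G\|_\nu^2\le2p^2e_j$. By the reproducing property, $G$ is orthogonal to all polynomials of degree at most $d-2$.

Lemma 6.1 shows that the zeros of $f$ are real, and that the $k$th zero on either side of $j$ is at distance greater than $k$ from $j$. Thus
$$|G(j\pm\tfrac12)|\ge\frac12\prod_{k=1}^d\Big(1-\frac1{2k}\Big)\ge\frac1{4\sqrt d}.$$
Now apply (6). ∎

**Proof of Theorem 4.1, upper bound on $r$:** Put $L=1/\eta$, so that $p^{1/2+\epsilon}\le L\le p$. Fix $0<\beta<\beta_1<\beta_2<1$. Suppose that a rival has order of contact $r$ with $p^2-r^2/4\le\beta^2L^2$.

Set $d=\lfloor(r-1)/2\rfloor$. Then $d^2\ge p^2-\beta^2L^2-2p$. For $k\ge d$ and $p-2j-1\ge\beta_1L$, it follows that
$$k(k+1)-V(j)\ge cL^2 .$$
By (2), $\psi_k$ is positive and increasing in this range. Since $q_j\le p^2/4$, summing (2) once more gives
$$\psi_k(j+m)\ge(1+cL^2m^2/p^2)\,\psi_k(j)$$
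as long as $j+m$ remains in the range. Thus $\psi_k$ doubles every $O(p/L)$ steps. As $|\psi_k|\le1$, we conclude that
$$|\varphi_k(j)|\le Ce^{-cL^2/p}\qquad\text{when }p-2j-1\ge\beta_2L .$$
This is negligible, because $L^2/p\ge p^{2\epsilon}$.

By symmetry and Lemma 6.2, $D(j\pm\frac12)$ is negligible for all $0\le j<p$ with $|p-2j-1|\ge\beta_2L$. These indices include $j=0$ for large $p$. Each corresponding cell $(j-\frac12,j+\frac12]$ has $\mu$-mass one up to a negligible error. It therefore contains an atom, and every height is at most $1+\eta$ plus a negligible quantity.

There are $m\le\beta_2L+1$ remaining central cells. They have total mass $m+o(1)$ and contain at most $m-1$ atoms. Hence
$$m\le(m-1)(1+\eta)+o(1).$$
This gives $1\le\beta_2+o(1)$, a contradiction. Thus $p^2-r(p,\eta)^2/4>\beta^2L^2$ for all large $p$, and $\beta<1$ was arbitrary. ∎

**Proof of Theorem 4.1, lower bound on $r$:** Keep $L=1/\eta$ and fix $\beta>1$. We prove that
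$$p^2-r(p,\eta)^2/4\le\beta^2L^2+2p \tag{21}$$
for large $p$. This suffices, since $p=o(L^2)$. It is trivial if $\beta L\ge p$. Otherwise, put
$$d=\lfloor\sqrt{p^2-\beta^2L^2}\rfloor,\qquad s(x)=\frac{x-(p-1)/2}{L}.$$

*Step 1: approximation.* We claim that, for each fixed real $G\in C_c^\infty(-\beta/2,\beta/2)$, some $g\in\mathcal W_d$ differs negligibly from $G\circ s$ in the Sobolev space $H^2(\mathbb R)$.

For $k<d$ we can write
$$V(j)-k(k+1)=L^2\{\gamma_k-4s(j)^2\},\qquad\gamma_k\ge\beta^2 .$$
By (1) and the symmetry of $\mathcal L$,
$$\sum_j\psi_k(j)G(s(j))=\sum_j\psi_k(j)\,\mathcal L\Big(\frac{G\circ s}{V-k(k+1)}\Big)(j)=\frac{p^2}{L^4}\sum_j\psi_k(j)G_1(s(j)).$$
Here $G_1$ is smooth, its support lies within $1/L$ of that of $G$, and $\|G_1\|_{C^m}\le C_m\|G\|_{C^{m+2}}$ uniformly in $p$ and $k$. Indeed, the derivatives of $(\gamma_k-4s^2)^{-1}$ are uniformly bounded on compact subsets of $(-\beta/2,\beta/2)$. The operator $\mathcal L$ takes two differences of step $1/L$ in $s$. Between them it multiplies by $p^2/4-(Ls-\frac12)^2$, which is $p^2$ times a quadratic with bounded coefficients.

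Since $p^2/L^4\le p^{-4\epsilon}$, iterating any fixed number of times shows that these sums are negligible. Subtract from the vector $(G(s(j)))_{0\le j<p}$ its projection on $\psi_0,\dots,\psi_{d-1}$. The result is the coefficient vector of some $g\in\mathcal W_d$.

The integer translates of sinc are orthonormal and have spectrum in $[-\pi,\pi]$. So $g$ differs negligibly in $H^2$ from $\sum_{j\in\mathbb Z}G(s(j))\operatorname{sinc}(x-j)$, whose terms with $j\notin[0,p-1]$ vanish. By Poisson summation and the rapid decay of the Fourier transform of $G$, this series differs negligibly in $H^2$ from $G\circ s$. The claim follows.

*Step 2: prescribing the phase.* Since $\beta>1$, there is a smooth probability density $\vartheta$ with compact support in $(-\beta/2,\beta/2)$ and $\max\vartheta<1$. Consider
$$E(z)=\exp\Big\{-\int\log(z-t)\,\vartheta(t)\,dt\Big\}.$$
It is analytic off the convex hull of that support and is asymptotic to $1/z$. Its boundary value from below is $He^{i\pi\Theta}$, where now
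$$H(s)=\exp\Big\{-\int\log|s-t|\,\vartheta(t)\,dt\Big\},\qquad\Theta(s)=\int_s^\infty\vartheta .$$
The function $H$ is smooth, has bounded derivative, and is comparable to $(1+|s|)^{-1}$. The function $U=\pi^{-1}H\sin\pi\Theta$ belongs to $C_c^\infty(-\beta/2,\beta/2)$. Cauchy's formula gives $E(z)=\int U(t)(z-t)^{-1}dt$, and hence $\mathcal CU=He^{i\pi\Theta}$.

Apply Step 1 to $U$ and to a smooth cutoff equal to one on its support. Call the resulting functions $g$ and $h$. We may make all $g_j,h_j$ nonzero by adding arbitrarily small multiples of
$$g^*(x)=\sum_j\binom{p-1}{j}\operatorname{sinc}(x-j)\in\mathcal W_{p-1}\subset\mathcal W_d .$$
The space $H^2$ is an algebra, and $g,h$ have norms $O(\sqrt p)$. So $u=gh$ differs negligibly from $U\circ s$ in $H^2$.

The operator $\mathcal C$ is bounded on $H^2$ and commutes with translations and positive dilations. Hence $\mathcal Cu$ differs negligibly from $(He^{i\pi\Theta})\circ s$ in $C^1$. On $[-\frac12,p-\frac12]$ we have $H\circ s\ge cp^{-1/2}$. On this interval we may therefore write $\mathcal Cu=\rho e^{i\pi\theta}$, where $\rho>0$ and $\theta-\Theta\circ s$ is negligible in $C^1$.

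Proposition 4.1 applies. It gives order of contact at least $2d$, with
$$1/b_i=1-\eta\,\vartheta(s(x_i))+\text{a negligible quantity}.$$
Since $\max\vartheta<1$ and $\eta\to0$, the ratio of any two heights is at most $1+\eta$ for large $p$. Thus $r(p,\eta)\ge2d$, which proves (21). ∎

**Proof of Theorem 4.2:** A rival with order of contact $2p-2$ has $p-1$ distinct nodes and is exact through degree $2p-3$. It is therefore the Gaussian quadrature rule of $\nu$ with $p-1$ nodes. This rule exists and is unique. The first assertion holds with $1+\eta_p$ equal to the ratio of its largest and smallest weights.

To estimate these weights, take $d=p-1$ and let $g=h$ be a multiple of $g^*$. Put $L=\sqrt{p/8}$ and $s(x)=\{x-(p-1)/2\}/L$. As a function of $s$, the function $g^*$ has Fourier transform proportional to
$$\cos^{p-1}\{\xi/(2L)\}\,\mathbf 1_{\{|\xi|\le\pi L\}}.$$
This converges to $e^{-\xi^2}$, together with each fixed derivative. For large $p$, each such derivative is dominated by a fixed polynomial times a Gaussian, since $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. With a suitable normalization, therefore, $u=g^2=U_p\circ s$, where $U_p\to U=e^{-s^2/2}$ in each fixed Schwartz seminorm.

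We use the identities
$$s\,\mathcal Cf(s)=\int f+\mathcal C(tf)(s),\qquad(\mathcal Cf)'=\mathcal C(f').$$
They show that $\mathcal CU_p$ and its derivative converge to $F=\mathcal CU$ and $F'$, uniformly on the line after multiplication by $1+|s|$. They also give $F'=\sqrt{2\pi}-sF$. Since $F(0)=i\pi$,
$$F(s)=e^{-s^2/2}\{\sqrt{2\pi}\,I(s)+i\pi\},\qquad I(s)=\int_0^se^{t^2/2}\,dt .$$
In particular, $|F(s)|\ge c/(1+|s|)$, and $sF(s)\to\sqrt{2\pi}$ as $|s|\to\infty$.

Thus $\mathcal Cu$ does not vanish for large $p$, and the logarithmic derivative of $\mathcal CU_p$ converges uniformly to that of $F$. Since $u\ge0$, we can take the phase $\theta$ in $[0,1]$. It satisfies $\theta(-\frac12)\to1$ and $\theta(p-\frac12)\to0$. Uniformly in $x$,
$$-L\,\theta'(x)=\Phi(s(x))+o(1),\qquad\Phi(s)=\frac{\sqrt{2\pi}\,e^{s^2/2}}{\pi^2+2\pi I(s)^2}.$$
Proposition 4.1 applies and produces the Gaussian rule, with
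$$b_i=1+L^{-1}\{\Phi(s(x_i))+o(1)\}.$$

The function $\Phi$ is positive and even, and it tends to zero at infinity. For $s\ge0$, differentiation and the inequality $I(s)\ge s$ give $e^{s^2/2}\le1+(2/\pi)I(s)^2$. So the maximum of $\Phi$ is $\Phi(0)=\sqrt{2\pi}/\pi^2$.

Finally, $x_i\in[i-1,i]$. Hence $s(x_i)\to0$ for a central node, while $s(x_1)\to-\infty$. It follows that
$$\eta_p=\frac{\sqrt{2\pi}/\pi^2+o(1)}{L}=\frac{4\pi^{-3/2}+o(1)}{\sqrt p}.\qquad∎$$
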